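# Linear-Quadratic Control with Bounded Inputs Is PSPACE-Hard to Approximate: Limits of Recursive Stochastic Algorithms for Convex MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive stochastic algorithms solve convex stochastic optimization problems and finite Markov decision problems (MDPs) to moderate accuracy in polynomial time. We show that this does not extend to MDPs with linear dynamics and convex costs unless PSPACE = BPP. For a stable, fully observed, time-invariant linear system with Gaussian noise, quadratic cost and inputs in a box, approximating the optimal cost within a polynomial factor is PSPACE-hard, under both the discounted and the average criterion. We also prove that multistage stochastic linear programming is PSPACE-hard at constant accuracy, with one fair coin per stage as its only randomness. This settles the case left open by Dyer and Stougie. Finally, with no complexity assumption, we show that every sampling algorithm for multistage programs needs exponentially many scenarios in the number of stages.

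## 1. Introduction

Many iterative algorithms replace an expectation by an average over fresh samples. To minimize a convex function $\mathbb E[L(z,w)]$, stochastic gradient descent iterates
$$\hat z_{k+1}=\hat z_k-\frac{\beta}{n}\sum_{i=1}^n\nabla L(\hat z_k,w_{k,i}).$$
To solve an MDP with dynamics $x'=f(x,u,w)$, cost $c$ and discount factor $\alpha$, empirical value iteration applies the random operator
$$\hat T^n_k(v)(x)=\min_u\Big\{c(x,u)+\frac{\alpha}{n}\sum_{i=1}^n v\big(f(x,u,w_{k,i})\big)\Big\}.$$
Gupta, Chen, Pi and Tendolkar [1] treat both as recursive stochastic algorithms (RSAs), that is, iterations of random operators that approximate a contraction. They prove limit theorems in $n$ and in $k$. They then ask for finite-time guarantees, and for an extension to MDPs with uncountable state and action spaces.

The first algorithm is efficient in high dimension because of convexity [2]. The second is efficient when the states can be listed. The natural place to seek an efficient extension is therefore the class of MDPs with linear dynamics and convex costs. There every value function is convex, every Bellman update is a convex program, and the cost is convex in the input process. This paper shows that the class is nevertheless as hard as any problem solvable in polynomial space.

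### 1.1 Our Contribution

1. We prove that multistage stochastic linear programming is PSPACE-hard (Theorem 4.1). The total cost lies in $[0,1]$, the data are independent across stages and unaffected by the decisions, and it is hard to distinguish optimal cost $0$ from optimal cost at least $0.99$.

2. Our main result concerns linear-quadratic-Gaussian (LQG) control with saturating actuators. Its optimal cost is PSPACE-hard to approximate within a factor $S^{c}$, where $S$ is the size of the instance and $c>0$ is an absolute constant (Theorem 5.1). Under standard complexity assumptions, no polynomial-time controller has a constant-factor guarantee, and good policies need not have polynomial-size circuits (Corollary 5.3). Without the input bound, a Riccati equation solves the same problem.

3. We give an unconditional lower bound for all algorithms that use a generative model (Theorem 6.1). Linear programs with $N+1$ stages and size polynomial in $N$ can require $2^N$ scenarios. For fixed $N$, programs over polytopes of dimension $n$ can require $n^{(1-o(1))N}$ scenarios. This matches the exponent of $n$ in the classical scenario-tree bound.

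### 1.2 Previous Work

Finite MDPs with a generative model are now well understood [3, 4]. For continuous state spaces, Chow and Tsitsiklis [5] proved a curse of dimensionality for deterministic algorithms. Rust [6] removed it by randomization, under assumptions that Bray [7] showed to be very restrictive. The guarantees for fitted and empirical value iteration [8, 9] contain the approximation error of a chosen function class. Sparse sampling [10] is exponential in the horizon, and the accompanying lower bound uses an unstructured tree of discrete actions. The multilevel method of [11] is polynomial for a fixed discount factor and a fixed finite action set. For optimal stopping, Goldberg and Chen [12] obtain polynomial dependence on the horizon at fixed accuracy.

Stochastic control with saturation goes back at least to Wonham and Cashman [13]. It is commonly treated by semidefinite performance bounds [14] and receding-horizon control [15]. We know of no earlier hardness result for approximating it at moderate accuracy.

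The closest work is in stochastic programming. Two-stage linear problems are #P-hard [16, 17], but only at very high accuracy, since sampling solves them to moderate accuracy. Dyer and Stougie [16] proved PSPACE-hardness for a nonstandard multistage model in which the decisions change the probabilities, and left the standard model open. Shapiro and Nemirovski [18] argued that multistage problems are intractable even at moderate accuracy. Their evidence was the size of sampled scenario trees, roughly $(n/\epsilon^2)^N$ for $N+1$ stages [18, 19]. The lower bounds of [20, 21] concern sample average approximation and dual dynamic programming, rather than all algorithms. PSPACE-hardness results for games against nature and online matching [22–24] rely on discrete decisions.

We borrow several tools.

- Steps 1 and 2 of Section 7 are Shen's version [27] of the interactive proof of Lund, Fortnow, Karloff and Nisan [25] and Shamir [26]. The small memory of such verifiers is also exploited in streaming proofs [28].
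- Writing a finite decision problem as a flow is due to Manne [29].
- Lemma 8.2 combines the averaging estimator of one-bit compressed sensing [30] with four-wise independence [31].
- Section 9 uses Shamir's secret sharing [32] along a tree, as in [33], and the codes of [34].

Our contribution is the use of these tools to defeat convexity.

### 1.3 Outline of the Paper

Section 2 formulates the problems, and Section 3 presents the two examples behind our constructions. Sections 4–6 state the results, and Sections 7–9 prove them. Section 10 concludes.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $a^+=\max(a,0)$, and $\operatorname{sign}(0)=1$. The field with $q$ elements is $\mathbb F_q$. A filtration $(\mathcal G_t)_{t\ge0}$ is *compatible* with a random sequence if its $t$-th term is $\mathcal G_t$-measurable and, for $t\ge1$, independent of $\mathcal G_{t-1}$.

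Throughout, $\Psi$ is a closed prenex quantified Boolean formula whose matrix is in conjunctive normal form. Deciding whether $\Psi$ is true is PSPACE-complete [35]. BPP is randomized polynomial time, and MA is the analogue of NP with a randomized verifier.

## 2. Problem Formulation

An instance of *saturated LQG control* consists of integer matrices $A,B,G$, integer matrices $Q,R\succeq0$, and an integer $H\ge2$. The system is
$$x_{t+1}=Ax_t+Bu_t+Gw_t,\qquad x_0=0,\qquad x_t\in\mathbb R^{d_x},\quad u_t\in[-1,1]^{d_u},\tag{2.1}$$
where the $w_t$ are independent standard Gaussian vectors. A policy $\pi$ chooses $u_t$ as a measurable function of $w_0,\dots,w_{t-1}$ and an independent random seed. This includes all state-feedback policies. With $c(x,u)=x^\top Qx+u^\top Ru$, define
$$J_\alpha(\pi)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb E\,c(x_t,u_t)\quad(\alpha<1),\qquad J_1(\pi)=\limsup_{k\to\infty}\frac1k\sum_{t<k}\mathbb E\,c(x_t,u_t),$$
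and $J^*_\alpha=\inf_\pi J_\alpha(\pi)$. The discounted problem uses $\alpha=1-1/H$.

The *size* $S$ is the sum of $H$, the dimensions, and the absolute values of all matrix entries. Numbers are thus written in unary, so hardness cannot come from exponentially large coefficients or horizons.

A *multistage program* is
$$\min\ \mathbb E\sum_t c_t^\top x_t\quad\text{subject to}\quad C_tx_t+D_tx_{t-1}=b_t,\quad x_t\in\mathcal P_t.\tag{2.2}$$
Each $\mathcal P_t$ is a fixed polyhedron. The data $(c_t,C_t,D_t,b_t)$ are functions of a random element $\xi_t$, and $x_t$ is a function of $\xi_1,\dots,\xi_t$. The law of $(\xi_t)$ does not depend on the decisions. The program has *relatively complete recourse* if every feasible partial sequence of decisions can be continued, whatever the next outcome.

### 2.1 Key Questions

1. Can (2.2) be solved to moderate accuracy in polynomial time when the $\xi_t$ are independent and their laws are known?
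2. Can an RSA, or any other randomized algorithm, find a reasonably good controller for (2.1) in polynomial time?
3. How many samples does (2.2) require when the law of $(\xi_t)$ is available only through a simulator?

## 3. Motivating Examples

### 3.1 Routing under Exogenous Uncertainty

A *routing game* $\Gamma$ has vertex layers $V_0=\{v_0\},V_1,\dots,V_N$ and edge sets $E_t$ from $V_{t-1}$ to $V_t$. Let $\xi_1,\dots,\xi_N$ be independent fair bits. Each edge $e\in E_t$ has a label $\lambda_e$, which is $1$, $\xi_j$ or $1-\xi_j$ for some $j\le t$. The edge is *open* if $\lambda_e=1$ and *closed* otherwise.

A player starts at $v_0$. At step $t$ she sees $\xi_t$ and follows an open edge, losing if there is none. She wins if she reaches $V_N$. Her optimal winning probability is $\operatorname{val}(\Gamma)=W_0(v_0)$, where $W_N\equiv1$ and
$$U_t(v)=\max\{W_t(v'):(v,v')\in E_t\text{ is open}\},\qquad W_{t-1}(v)=\mathbb E[U_t(v)\mid\xi_1,\dots,\xi_{t-1}].$$
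The maximum of the empty set is $0$.

Replacing the path by a fractional flow makes the problem convex. The next lemma shows that this does not help the player, even if she may violate the constraints slightly. Given numbers $(f_e)$, let $\operatorname{in}(v)$ and $\operatorname{out}(v)$ be their sums over the edges entering and leaving $v$, with $\operatorname{in}(v_0)=1$.

**Lemma 3.1.** *Let $(\mathcal G_t)$ be compatible with $(\xi_t)$. For $e\in E_t$, let $f_e\ge0$ be bounded and $\mathcal G_t$-measurable. Then*
$$\mathbb E\sum_{e\in E_N}f_e\le\operatorname{val}(\Gamma)+\mathbb E\Big[\sum_{v\notin V_N}\big(\operatorname{out}(v)-\operatorname{in}(v)\big)^++\sum_{e\text{ closed}}f_e\Big].$$

**Proof.** Put $X_t=\sum_{v\in V_t}\operatorname{in}(v)W_t(v)$, so that $X_0=\operatorname{val}(\Gamma)$ and $X_N=\sum_{e\in E_N}f_e$. Along an open edge $(v,v')$ we have $W_t(v')\le U_t(v)$. Since $U_t$ and $W_t$ take values in $[0,1]$,
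$$X_t\le\sum_{v\in V_{t-1}}\operatorname{in}(v)U_t(v)+\sum_{v\in V_{t-1}}\big(\operatorname{out}(v)-\operatorname{in}(v)\big)^++\sum_{e\in E_t\text{ closed}}f_e.$$
For $v\in V_{t-1}$, the variable $\operatorname{in}(v)$ is $\mathcal G_{t-1}$-measurable and $\mathbb E[U_t(v)\mid\mathcal G_{t-1}]=W_{t-1}(v)$. The first sum therefore has expectation $\mathbb EX_{t-1}$. Summing over $t$ proves the lemma. ∎

### 3.2 Checking a Claim about a Polynomial

Suppose that a player makes a false claim about a polynomial $p^*$ of degree at most $d$ over $\mathbb F_q$. She must support it by naming a polynomial $p$, of degree at most $d$, for which the claim holds. Then $p\ne p^*$. A uniform $r\in\mathbb F_q$ is drawn, and her claim is replaced by "$p^*(r)=p(r)$". The new claim is false with probability at least $1-d/q$. A false claim thus tends to stay false through many rounds.

### 3.3 Observations

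A convex problem cannot force a controller to make many binary choices, because fractional choices are also feasible. It can represent any choice from a set of polynomial size, because a fractional choice is then just a randomized one.

In the second example, a referee needs to remember only the player's latest polynomial. Everything else he needs is determined by coin tosses, which the player cannot influence. For constant $d$ and polynomial $q$, the whole exchange is therefore a routing game of polynomial size.

## 4. Hardness of Multistage Stochastic Linear Programs

**Theorem 4.1.** *Fix $\delta\in(0,1)$. From $\Psi$ one can construct, in polynomial time, a program (2.2) whose optimal cost is $0$ if $\Psi$ is true and at least $1-\delta$ if $\Psi$ is false. Moreover:*

1. *Each $\mathcal P_t$ is a nonnegative orthant, and all data have entries in $\{-1,0,1\}$.*
2. *The only random datum at stage $t$ is one entry of $b_t$, and these entries are independent fair bits.*
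3. *Recourse is relatively complete. Under every feasible policy, all variables and the total cost lie in $[0,1]$.*

**Proof.** See Section 7. ∎

The constant estimate $1/2$ always has error at most $1/2$. Achieving any smaller constant error is therefore PSPACE-hard.

## 5. Hardness of LQG Control with Bounded Inputs

Problem (2.1) has no state constraints, no time dependence and no discrete noise. Our main result shows that it is hard nonetheless.

**Theorem 5.1.** *There is a rational constant $c>0$ with the following property. From $\Psi$ one can construct, in polynomial time, an instance of saturated LQG control of size $S$ and an integer $\theta\ge1$ such that, for every $\alpha\in[1-1/H,1]$:*

1. *If $\Psi$ is true, some stationary state-feedback policy has $J_\alpha(\pi)\le\theta$.*
2. *If $\Psi$ is false, every policy has $J_\alpha(\pi)\ge2S^c\theta$.*

*In these instances $A,B,G$ have entries in $\{0,1\}$, $A$ is nilpotent, $\|A\|\le1$, $Q\succeq I$ and $R=I$.*

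**Proof.** See Section 8. ∎

There is a matching upper bound, so the discounted gap problem is PSPACE-complete.

**Proposition 5.2.** *If $\|A\|\le1$ and $\alpha=1-1/H$, then $J_\alpha^*$ can be computed within $2^{-b}$ in space polynomial in $S$ and $b$.*

**Proof.** See Appendix B. ∎

We next pass from values to controllers. Take $\alpha=1-1/H$, and call $\pi$ *acceptable* if $J_\alpha(\pi)\le S^cJ^*_\alpha$. Controllers read states to polynomially many bits.

**Corollary 5.3.** *Consider the instances of Theorem 5.1.*

1. *Suppose that a randomized algorithm, given any such instance and $x_0,\dots,x_t$, computes the input $u_t$ of an acceptable policy in time polynomial in $S$ and $t$. Then* PSPACE = BPP.
2. *Suppose that every such instance has an acceptable stationary policy computed by a Boolean circuit of size polynomial in $S$. Then* PSPACE = MA.

**Proof.** In the construction of Section 8, each coordinate of $x_t$ is zero, a past input, or a standard Gaussian variable. Hence $\mathbb E\,c(x_t,u_t)^2$ is polynomially bounded, uniformly in $t$ and $\pi$. The stage cost at an independent time with law $(1-\alpha)\alpha^t$ has mean $J_\alpha(\pi)$. Polynomially many simulations therefore estimate $J_\alpha(\pi)$ within $1/4$, with probability at least $0.9$. Truncating the time and the Gaussian samples at polynomial length causes exponentially small errors.

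An acceptable policy costs at most $S^c\theta$ if $\Psi$ is true, while every policy costs at least $2S^c\theta$ if $\Psi$ is false. The estimate thus decides $\Psi$, which proves the first part. For the second, the circuit is the witness. The verifier clips its outputs to the box and runs the same test. ∎

The first part covers every polynomial-time implementation of empirical value iteration, policy gradient or model predictive control. The second applies to polynomial-size neural network policies with finite-precision weights, however long they are trained.

## 6. Sample Complexity with a Generative Model

We now allow unlimited computation and count samples. A *simulator call* takes a history $\xi_1,\dots,\xi_t$ and returns one draw of all the remaining data from their conditional law.

**Theorem 6.1.** *For all integers $N,d\ge1$, there is a family of $(N+1)$-stage programs (2.2) that differ only in the law of the data and have the following properties.*

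1. *Recourse is relatively complete, and the total cost lies in $[0,1]$.*
2. *Each stage has at most $n=O(dN^3\log^2(2dN))$ variables, all in $[0,1]$. For $d=1$, the programs have linear descriptions of size polynomial in $N$.*
3. *Every randomized algorithm making fewer than $(d+1)^N$ simulator calls has, on some member of the family, probability at least $1/2$ of missing the optimal cost by more than $1/3$.*

**Proof.** See Section 9. ∎

In terms of $n$, the bound is at least $\big(n/(CN^3\log^2n)\big)^N$ for an absolute constant $C$. A scenario tree with branching nearly proportional to the dimension therefore cannot be avoided in general, even with adaptive or multilevel sampling.

## 7. Proof of Theorem 4.1

The first three steps prove the following lemma.

**Lemma 7.1.** *For fixed $\delta\in(0,1)$, one can construct from $\Psi$, in polynomial time, a routing game whose value is $1$ if $\Psi$ is true and at most $\delta$ if $\Psi$ is false.*

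*Step 1: Polynomials.* We may assume that each variable occurs at most three times in the matrix of $\Psi$. To arrange this, replace the occurrences of a variable $Z$ by new innermost existential variables $Z^{(1)},\dots,Z^{(j)}$, and add the clauses expressing $Z\Rightarrow Z^{(1)}\Rightarrow\dots\Rightarrow Z^{(j)}\Rightarrow Z$.

Let the variables, in order of quantification, be $Z_1,\dots,Z_h$. Put $\ell=h(h+1)$, and let $q=2^k$ be the least power of two with $q\ge3\ell/\delta$. Read the literal $\neg Z_i$ as $1-Z_i$, and define over $\mathbb F_q$
$$P_\ell=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }Y\text{ of the clause}}(1-Y)\Big).$$
For a polynomial $P$, let $P|_0$ and $P|_1$ denote its restrictions to $Z_i=0$ and $Z_i=1$. Define
$$\forall_iP=P|_0\,P|_1,\qquad\exists_iP=1-(1-P|_0)(1-P|_1),\qquad\mathsf L_iP=(1-Z_i)P|_0+Z_iP|_1.$$
For $i=1,\dots,h$ in turn, list the operator of the $i$-th quantifier followed by $\mathsf L_1,\dots,\mathsf L_h$. Call the resulting list $O_1,\dots,O_\ell$, and set $P_{j-1}=O_jP_j$.

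The operator $\mathsf L_i$ preserves values at Boolean points, leaves degree at most one in $Z_i$, and raises no degree. Each quantifier operator is therefore applied to a multilinear polynomial. It follows that every $P_j$ has degree at most three in each variable. Also, $P_0$ is the constant $1$ if $\Psi$ is true and $0$ otherwise.

*Step 2: The protocol.* Let $i(j)$ be the index of the variable on which $O_j$ acts. Let $r_1,\dots,r_\ell$ be independent and uniform in $\mathbb F_q$. Put $\rho_0=0\in\mathbb F_q^h$, and obtain $\rho_j$ from $\rho_{j-1}$ by overwriting coordinate $i(j)$ with $r_j$.

Let $p_j^*$ be the univariate polynomial obtained from $P_j$ by fixing all coordinates other than $i(j)$ as in $\rho_{j-1}$. Then
$$P_{j-1}(\rho_{j-1})=\Phi_j\big(p_j^*,(\rho_{j-1})_{i(j)}\big),\qquad P_j(\rho_j)=p_j^*(r_j).\tag{7.1}$$
Here $\Phi_j(p,z)$ is $p(0)p(1)$, or $1-(1-p(0))(1-p(1))$, or $(1-z)p(0)+zp(1)$, according to the type of $O_j$.

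The player begins with the claim $a_0=1$. In round $j$ she names a polynomial $p_j$ of degree at most three, and she loses unless $\Phi_j(p_j,(\rho_{j-1})_{i(j)})=a_{j-1}$. Then $r_j$ is drawn, and $a_j=p_j(r_j)$. After the last round she wins if $a_\ell=P_\ell(\rho_\ell)$.

If $\Psi$ is true, the choice $p_j=p_j^*$ always wins, by (7.1). If $\Psi$ is false and she wins, then some round has $a_{j-1}\ne P_{j-1}(\rho_{j-1})$ and $a_j=P_j(\rho_j)$. In that round $p_j\ne p_j^*$ and $p_j(r_j)=p_j^*(r_j)$. Both polynomials are determined before $r_j$ is drawn, so she wins with probability at most $3\ell/q\le\delta$.

*Step 3: The routing game.* A vertex in each layer records six field elements: a claim $a$, the four coefficients of a polynomial $p$, and a buffer $z$. The vertex $v_0$ has $a=1$ and zeros elsewhere. We use four kinds of steps.

- A *choice* has edges labeled $1$ to all $q^4$ values of $p$, with $a$ and $z$ unchanged.
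- A *computation* applies a fixed map to the six elements, along one edge labeled $1$.
- A *test* has one edge, labeled $1$ and changing nothing, if a fixed condition on the six elements holds. Otherwise it has no edge.
- A *read* of an earlier coin $\xi_j$ has two edges, labeled $\xi_j$ and $1-\xi_j$. They set a specified bit of $z$ to $1$ and $0$ respectively.

Round $j$ is implemented as follows.

1. Choose $p$.
2. Load $(\rho_{j-1})_{i(j)}$ into $z$, and test whether $\Phi_j(p,z)=a$.
3. Idle for $k$ steps. The coins of these steps define $r_j$.
4. Load $r_j$ into $z$, and set $a=p(z)$.

Each coordinate of each $\rho_j$ is either $0$ or a challenge $r_{j'}$ whose index is known in advance. A load is therefore one computation or $k$ reads.

After round $\ell$, evaluate $P_\ell(\rho_\ell)$ one literal at a time. The coordinate needed for each literal is loaded into $z$, and two coefficients of $p$ hold the inner and outer running products. Finally, test the result against $a$.

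The graph has polynomially many layers, each with at most $q^6$ vertices. The player's only freedom is the choice of each $p_j$, which precedes the coins of $r_j$. Step 2 now proves Lemma 7.1.

*Step 4: The linear program.* Stage $t$ has nonnegative variables $f_e,f'_e$ for $e\in E_t$, $g_v$ for $v\in V_{t-1}$, and $\beta_{t,1},\dots,\beta_{t,t}$. Its constraints are
$$\beta_{t,t}=\xi_t,\qquad\beta_{t,j}=\beta_{t-1,j}\quad(j<t),\qquad f_e+f'_e=\lambda_e(\beta_t),\qquad\operatorname{out}(v)+g_v=\operatorname{in}(v),$$
where $\lambda_e(\beta_t)$ is the label with $\beta_{t,j}$ in place of $\xi_j$. The total cost is $\sum_vg_v$, which telescopes to $1-\sum_{e\in E_N}f_e$.

Setting the flows of a stage to zero always gives a feasible continuation, and the total flow in a layer never exceeds one. Properties 1–3 follow. If $\Psi$ is true, the indicator of the winning path has cost zero. If $\Psi$ is false, Lemma 3.1 shows that every feasible policy has expected cost at least $1-\operatorname{val}(\Gamma)\ge1-\delta$. ∎

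## 8. Proof of Theorem 5.1

Let $\Gamma$ be the game of Lemma 7.1 with $\delta=1/2$, and let $N$ be its number of steps. We proceed in four steps.

*Step 1: A homogeneous linear system.* The cost in (2.1) has no constant or linear terms. We let an additional random sign $s_0$ play the role of the constant $1$.

**Lemma 8.1.** *One can construct, in polynomial time, integer matrices $M$ and $L$, acting on vectors $y=(y_1,\dots,y_N)$ with $y_t\in\mathbb R^{2|E_t|}$ and $s=(s_0,\dots,s_N)$, with the properties below. Let $\Lambda$ be the largest of $N+1$, the numbers of rows and columns of $M$, and the sum of the squared entries of $M$ and $L$.*

1. *If $\Psi$ is true, there are maps $y_t(s_0,\dots,s_t)$, with entries $\pm1$, such that $My+Ls=0$ for all $s\in\{\pm1\}^{N+1}$.*
2. *Suppose that $\Psi$ is false, the $s_t$ are fair signs, and $y$ has entries in $[-1,1]$ and is adapted to a filtration compatible with $s$. Then $\mathbb E\|My+Ls\|^2\ge1/\Lambda$.*

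**Proof.** Let $\mathcal R$ be the vector with entries
$$\operatorname{out}(v)-\operatorname{in}(v)\quad(v\notin V_N),\qquad f_e+f'_e-\lambda_e\quad(\text{all }e),\qquad1-\sum_{e\in E_N}f_e.$$
Write $y_t=(y_e,y'_e)_{e\in E_t}$, and substitute
$$\xi_t=\frac{1+s_0s_t}2,\qquad f_e=\frac{1+s_0y_e}2,\qquad f'_e=\frac{1+s_0y'_e}2.$$
Since $s_0^2=1$, the vector $2s_0\mathcal R$ is a linear function $My+Ls$ with integer coefficients.

If $\Psi$ is true, take $f$ to be the indicator of the winning path and $f'_e=\lambda_e-f_e$. Then $\mathcal R=0$.

In the second case, the $\xi_t$ are fair bits, the filtration is compatible with them, and $f_e,f'_e\in[0,1]$. On a closed edge, $f_e\le|f_e+f'_e-\lambda_e|$. Lemma 3.1 gives $\mathbb E\|\mathcal R\|_1\ge1-\operatorname{val}(\Gamma)\ge1/2$. Hence $\mathbb E\|My+Ls\|_1\ge1$, and the Cauchy–Schwarz inequality finishes the proof. ∎

*Step 2: Signs from Gaussian noise.* A linear plant cannot compute the sign of a Gaussian variable, so the controller must supply it. We need a quadratic cost that is nearly zero for the correct signs and that enforces them.

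Let $n=\nu^2\ge4$ be a power of four, and put $m=n^4$. Index the coordinates of $\mathbb R^n$ by $\mathbb F_n$. To each polynomial $p$ of degree at most three over $\mathbb F_n$, associate the vector whose coordinate $a$ is $+1$ or $-1$ according to the first bit of $p(a)$. Call these vectors $z_1,\dots,z_m$. For uniform $j$, any four distinct coordinates of $z_j$ are independent fair signs.

Let $\kappa=\sqrt{2/\pi}$, and let $\hat\kappa$ be the integer multiple of $1/\nu$ nearest to $\kappa$. Define
$$D(\sigma,w)=\frac1m\sum_{j=1}^m\sigma_jz_j-\frac{\hat\kappa}{\nu}\,w,\qquad\sigma\in[-1,1]^m,\quad w\in\mathbb R^n.$$

**Lemma 8.2.** *Let $w$ be standard Gaussian and $\sigma_j^*=\operatorname{sign}\langle z_j,w\rangle$. Then $\mathbb E\|D(\sigma^*,w)\|^2\le2/n$. Moreover, every random $\sigma\in[-1,1]^m$ satisfies*
$$\frac1m\sum_j\mathbb E(\sigma_j-\sigma_j^*)^2\le6\Big(\frac1\nu+\sqrt{\mathbb E\|D(\sigma,w)\|^2}\Big)^{1/2}.$$

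**Proof.** See Appendix A. ∎

*Step 3: One episode.* Lemma 8.2 enforces the signs only on average over $j$. We therefore run $m$ copies of the linear system, one for each $j$.

Put $\eta=(21\Lambda^3)^{-4}$, and let $\nu$ be the least power of two with $\nu\ge6\Lambda/\eta$. An *episode* has stages $i=0,\dots,N$. At stage $i$, a standard Gaussian vector $\omega_i\in\mathbb R^n$ is revealed. The controller then chooses $\sigma_i\in[-1,1]^m$ and, if $i\ge1$, vectors $y_i^1,\dots,y_i^m\in[-1,1]^{2|E_i|}$.

Write $\sigma^j=(\sigma_{0,j},\dots,\sigma_{N,j})$ and $y^j=(y^j_1,\dots,y^j_N)$. The cost of the episode is
$$F=\sum_{i=0}^N\|D(\sigma_i,\omega_i)\|^2+\frac1m\sum_{j=1}^m\|My^j+L\sigma^j\|^2.$$
The quadratic form $m^2F$ has a positive semidefinite integer matrix.

**Lemma 8.3.** *If $\Psi$ is true, there are decisions, depending at stage $i$ only on $\omega_0,\dots,\omega_i$, with $\mathbb EF\le2\Lambda/n$. If $\Psi$ is false, all decisions adapted to a filtration compatible with $(\omega_i)$ have $\mathbb EF>\eta$.*

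**Proof.** Let $s^j=(\operatorname{sign}\langle z_j,\omega_i\rangle)_{i=0}^N$. If $\Psi$ is true, take $\sigma^j=s^j$, and let $y^j$ be given by Lemma 8.1(1). The second sum in $F$ vanishes, and Lemma 8.2 bounds the first.

Now let $\Psi$ be false, and suppose that $\mathbb EF\le\eta$. Since $1/\nu\le\sqrt\eta$, Lemma 8.2 applied at each stage gives
$$\frac1m\sum_j\mathbb E\|\sigma^j-s^j\|^2\le6\Lambda(2\sqrt\eta)^{1/2}\le9\Lambda\eta^{1/4}.$$
For each $j$, the entries of $s^j$ are fair signs and the filtration is compatible with them. By Lemma 8.1(2) and $\|L\|^2\le\Lambda$,
$$\frac1\Lambda\le\frac1m\sum_j\mathbb E\|My^j+Ls^j\|^2\le2\eta+18\Lambda^2\eta^{1/4}\le20\Lambda^2\eta^{1/4}=\frac{20}{21\Lambda}.$$
This is a contradiction. ∎

*Step 4: A time-invariant plant.* We start a new episode at every time step. The input is $u_t=(u_t^{(0)},\dots,u_t^{(N)})$, where block $i$ has the dimension of a stage-$i$ decision. The noise is $w_t\in\mathbb R^n$. The state is the delay line
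$$x_t=(u_{t-1},\dots,u_{t-N-1};\ w_{t-1},\dots,w_{t-N-2}),$$
with zeros at negative times. This has the form (2.1), with zero-one matrices, $\|A\|\le1$ and $A^{N+2}=0$.

For $\tau\ge1$, stage $i$ of episode $\tau$ uses the noise $\omega_i=w_{\tau+i-1}$ and the decision $u^{(i)}_{\tau+i}$. All variables of this episode occupy fixed positions of $x_{\tau+N+1}$. Thus there is a single quadratic form, again denoted by $F$, such that $F(x_t)$ is the cost of episode $t-N-1$ whenever $t\ge N+2$. Define
$$K=(d_x+d_u+1)m^2,\qquad x^\top Qx=KF(x)+\|x\|^2,\qquad R=I,\qquad\theta=3\Lambda K/n.$$
Both $Q$ and $\theta$ are integral.

Each coordinate of $x_t$ has second moment at most one. Hence $\mathbb E\,c(x_t,u_t)\le C:=d_x\operatorname{tr}Q+d_u$ at all times. Set $H=2(N+2)C$. For $\alpha\in[1-1/H,1]$, the times $t\le N+1$ carry total weight $1-\alpha^{N+2}\le1/(2C)$ in $J_\alpha$. They contribute at most $1/2$ to the cost, and the later times carry weight at least $1/2$.

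Suppose that $\Psi$ is true. Let block $i$ of the input apply the stage-$i$ rule of Lemma 8.3 to the $i+1$ latest noise vectors stored in the state. This is a stationary feedback policy, and
$$J_\alpha(\pi)\le\frac{2\Lambda K}n+d_x+d_u+1=\frac{2\Lambda K}n+\frac K{m^2}\le\theta.$$

Suppose that $\Psi$ is false, and take any policy. For episode $\tau$, let $\mathcal G_i$ be generated by the seed and $w_0,\dots,w_{\tau+i-1}$. This filtration is compatible with the episode's noise, and its decisions are adapted. Lemma 8.3 gives $\mathbb EF(x_t)>\eta$ for every $t\ge N+2$. Therefore
$$J_\alpha(\pi)\ge\frac{K\eta}2=\theta\,\frac{n\eta}{6\Lambda}\ge\nu\theta.$$

Finally, $\nu$ is polynomial in the length of $\Psi$, and $\Lambda\le\nu$. All dimensions, all entries and $H$ are thus bounded by a fixed power of $\nu$. Hence $S\le\nu^{c'}$ for an absolute integer $c'$. With $c=1/(2c')$ we get $2S^c\le2\sqrt\nu\le\nu$, which completes the proof. ∎

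**Remark 8.4.** Apply the delay line of Step 4 directly to $F=\|My+Ls\|^2$, with one fair sign as the noise at each time and with stage cost $F(x_t)$. The state and action spaces are then cubes. By Lemma 8.1, the optimal average cost is either $0$ or at least $1/\Lambda$. For these compact MDPs, approximation within any finite factor is PSPACE-hard.

## 9. Proof of Theorem 6.1

*Step 1: The family.* Choose powers of two $q=2^k$ and $b$ with
$$8dN<q\le16dN,\qquad16Nk\le b<32Nk.$$
For $a\in\mathbb F_q$, take the polynomial over $\mathbb F_b$ whose coefficients are the $k$ bits of $a$. Let $\psi(a)\in\{0,1\}^{b^2}$ be the indicator of its graph. Writing $[x,x']=\langle x,x'\rangle/b$, we have
$$[\psi(a),\psi(a)]=1,\qquad0\le[\psi(a),\psi(a')]\le\frac1{16N}\quad(a\ne a').$$

Let $\mathcal P$ be the convex hull of the vectors $(\psi(p(r)))_{r\in\mathbb F_q}$, where $p$ ranges over the polynomials of degree at most $d$ over $\mathbb F_q$. It lies in dimension $n=qb^2=O(dN^3\log^2(2dN))$. For $x\in\mathcal P$, let $x(r)$ denote the block indexed by $r$. When $d=1$, $\mathcal P$ has at most $q^2=O(N^2)$ vertices, so the convex weights give a linear description of polynomial size.

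Consider the tree whose nodes are the words of length at most $N$ over $\mathbb F_q\setminus\{0\}$. A labeling $y$ of the nodes by elements of $\mathbb F_q$ is *valid* if each internal node $v$ has a polynomial $p_v$, of degree at most $d$, with
$$p_v(0)=y(v),\qquad p_v(r)=y(vr)\quad(r\ne0).$$
The valid labelings form a vector space.

Each valid labeling defines a program. For $t=1,\dots,N$, the decision $x_t\in\mathcal P$ is followed by an independent uniform $r_t\in\mathbb F_q\setminus\{0\}$. The leaf label $Y=y(r_1\cdots r_N)$ is revealed together with $r_N$. The constraints are
$$x_1(0)=\psi(0),\qquad x_{t+1}(0)=x_t(r_t)\quad(t<N).$$
The last stage has the single variable $x_{N+1}=1-[x_N(r_N),\psi(Y)]\in[0,1]$, which is the total cost. Mixtures of constant polynomials always give a feasible continuation, so recourse is relatively complete.

*Step 2: The optimal cost.* If the root label is $0$, playing the point of $\mathcal P$ given by $p_v$ at each node $v$ has cost zero.

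Suppose that the root label is $1$. For any feasible policy, put
$$X_0=[\psi(0),\psi(1)],\qquad X_t=[x_t(r_t),\psi(y(r_1\cdots r_t))].$$
Condition on the past, with $v=r_1\cdots r_{t-1}$, and write $x_t$ as a mixture of polynomials with weights $\mu_p$. The constraints give $X_{t-1}=[x_t(0),\psi(y(v))]\ge\mu_{p_v}$. Each $p\ne p_v$ agrees with $p_v$ at $r_t$ with probability at most $d/(q-1)\le1/(8N)$. The conditional mean of $X_t$ is therefore at most
$$\mu_{p_v}+\frac1{8N}+\frac1{16N}\le X_{t-1}+\frac3{16N}.$$
Since $X_0\le1/16$, we obtain $\mathbb EX_N\le1/4$. The optimal cost is at least $3/4$.

*Step 3: Few leaves reveal nothing about the root.* We claim the following. Given a tree of depth $t$, a set $\Sigma$ of fewer than $(d+1)^t$ leaves, and $a\in\mathbb F_q$, some valid labeling has root label $a$ and vanishes on $\Sigma$.

For $t=0$, the set $\Sigma$ is empty. For $t\ge1$, at most $d$ children of the root have $(d+1)^{t-1}$ or more leaves of $\Sigma$ in their subtrees. Choose a polynomial $p$ of degree at most $d$ with $p(0)=a$ that vanishes at those children, and label their subtrees by zero. At each other child $r$, apply the induction hypothesis with root label $p(r)$. This proves the claim.

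A simulator call can be answered by drawing the missing $r_t$ and looking up one leaf. Fix these draws and the algorithm's seed. Each possible transcript then prescribes the labels on a set $\Sigma$ of fewer than $(d+1)^N$ leaves. Adding the labeling from the claim, with $a=1$, is a bijection from the consistent labelings with root $0$ to those with root $1$.

The output therefore has the same law under a uniform valid labeling with root $0$ as under one with root $1$. Success requires an output of at most $1/3$ in the first case and at least $5/12$ in the second. One of the two success probabilities is thus at most $1/2$. The same then holds for some single labeling. ∎

## 10. Conclusion

Sampling and convexity together do not remove the curse of dimensionality from dynamic programming. Unless PSPACE = BPP, no RSA has a polynomial finite-time guarantee on any class of continuous MDPs that contains saturated LQG control. The obstacle is not a failure of the stability properties studied in [1]. The plants of Section 8 have finite memory, and under the good policy the state reaches its invariant distribution in finitely many steps.

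These are worst-case results. The exponent $c$ is small, and the hard instances have many inputs and a cost matrix whose condition number grows polynomially. We leave open whether time-invariant control remains hard with a single input, and whether it remains hard when the controller may exceed the actuator limits by a constant factor.

## Appendix A. Proof of Lemma 8.2

Put $g_j=\langle z_j,w\rangle/\nu$ and $\varrho_{ij}=\langle z_i,z_j\rangle/n$. The $g_j$ are standard Gaussian with correlations $\varrho_{ij}$, and $\mathbb E|g_j|=\kappa$. By four-wise independence, for each $i$,
$$\frac1m\sum_j\varrho_{ij}^2=\frac1n,\qquad\frac1m\sum_j\varrho_{ij}^4\le\frac3{n^2}.$$

We use the classical arcsine identity $\mathbb E[\operatorname{sign}g_i\operatorname{sign}g_j]=\kappa^2\arcsin\varrho_{ij}$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$, so $\varrho\arcsin\varrho\le\varrho^2+(\pi/2-1)\varrho^4$ on $[-1,1]$. With $\bar z=\frac1m\sum_j\sigma_j^*z_j$, it follows that
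$$\mathbb E\|\bar z\|^2=\frac{n\kappa^2}{m^2}\sum_{i,j}\varrho_{ij}\arcsin\varrho_{ij}\le\kappa^2+\frac{3(1-2/\pi)}n.$$
Also $\mathbb E\langle\bar z,w/\nu\rangle=\kappa$ and $\mathbb E\|w/\nu\|^2=1$. Since $|\kappa-\hat\kappa|\le1/(2\nu)$,
$$\mathbb E\|D(\sigma^*,w)\|^2\le(\kappa-\hat\kappa)^2+\frac{3(1-2/\pi)}n\le\frac2n.$$

For the second claim, let $\epsilon=1/\nu+\sqrt{\mathbb E\|D(\sigma,w)\|^2}$. Because $|\sigma_j|\le1$, we have $|g_j|\,|\sigma_j-\sigma_j^*|=|g_j|-\sigma_jg_j$. The Cauchy–Schwarz inequality gives
$$\frac1m\sum_j\mathbb E\big[|g_j|\,|\sigma_j-\sigma_j^*|\big]=\kappa-\hat\kappa-\mathbb E\langle D(\sigma,w),w/\nu\rangle\le\epsilon.$$
Furthermore,
$$(\sigma_j-\sigma_j^*)^2\le4\cdot1_{\{|g_j|\le\sqrt\epsilon\}}+\frac2{\sqrt\epsilon}\,|g_j|\,|\sigma_j-\sigma_j^*|,$$
and $\mathbb P\{|g_j|\le\sqrt\epsilon\}\le\sqrt\epsilon$. Taking expectations and averaging over $j$ gives the bound $6\sqrt\epsilon$. ∎

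## Appendix B. Proof of Proposition 5.2

Here "polynomial" means polynomial in $S$ and $b$. Since $\|A\|\le1$, every policy satisfies $\mathbb E\|x_t\|^2\le t^2S^{O(1)}$. Discarding the times after a polynomial horizon $t_0$ therefore changes each policy's cost by at most $2^{-b-2}$.

The square root of the truncated cost is polynomially bounded. It is the $L^2$ norm of a linear function of $(u_t,w_t)_{t\le t_0}$ whose operator norm is polynomially bounded. Round each input coordinate to a grid of mesh $2^{-b'}$ in $[-1,1]$, and each noise coordinate to a grid of the same mesh in $[-2^{b'},2^{b'}]$. Each rounding error has $L^2$ norm $O(2^{-b'})$. For a suitable polynomial $b'$, every policy's cost changes by at most $2^{-b-2}$.

The rounded noise vectors are independent. By backward induction, the optimum of the rounded problem is the value of a finite tree of depth $2(t_0+1)$, with alternating minima and averages. Its nodes have descriptions of polynomial length. Depth-first search evaluates it within $2^{-b-2}$ in polynomial space, keeping polynomially many digits of each probability and partial sum. ∎
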